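\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\prox}{prox}
\begin{document}

\title{The Role of the Stepsize in Cyclic Coordinate Descent for $l_q$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cyclic coordinate descent (CCD) algorithm for $l_q$ ($0<q<1$) regularization contains a stepsize, and experiments have suggested that a larger stepsize gives the same answer sooner. We determine what the stepsize does when the regularization parameter $\lambda$ is small. For all data and all initial points, the iterates converge on the time scale $1/\lambda$ to an explicit flow. For almost every initial point, this flow determines the final support and the number of sweeps needed to find it. In general it is not a gradient flow: the cyclic order acts as a magnetic field, and the stepsize sets the friction. Hence the stepsize can change the output, and each column-normalized matrix has a critical stepsize beyond which larger steps can slow the descent. We find the sharp worst-case value of this critical stepsize and its limit for Gaussian $m\times N$ matrices. The limit lies in the admissible range exactly when $N/m$ exceeds an explicit constant, approximately $1.667$.
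\end{abstract}

\section{Introduction}

Many problems in compressed sensing and regression ask for a sparse vector $x\in\R^N$ that explains measurements $y\approx Ax$, where $A\in\R^{m\times N}$ and typically $m<N$. A standard non-convex model is the $l_q$ regularization problem
\begin{equation}
\min_{x\in\R^N}\Big\{T_\lambda(x)=\frac12\|Ax-y\|^2+\lambda\Phi(x)\Big\},\qquad \Phi(x)=\sum_{i=1}^N|x_i|^q,
\end{equation}
with $0<q<1$ and $\lambda>0$. It can have many local minimizers, so the answer depends on the algorithm.

The iterative jumping thresholding (IJT) algorithm \cite{BLR,IJT} updates all coordinates at once, whereas the cyclic coordinate descent (CCD) algorithm updates them one after another. Marjanovic and Solo \cite{MS} studied CCD with exact coordinate minimization. Zeng, Peng, Lin and Xu \cite{ZPLX} added a stepsize $\mu$ and established convergence for $\mu<1/L_{\max}$, where $L_{\max}=\max_i\|A_i\|^2$. From experiments with a $200\times400$ Gaussian matrix and $\lambda=0.009$, they concluded that $\mu$ hardly affects the recovery and that a larger $\mu$ is faster. They recommended $\mu=0.95/L_{\max}$. We ask when these two conclusions are true. Three classes of earlier results bear on this question.

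The first class is the convergence theory for fixed $\lambda$. It gives convergence of the whole sequence, identification of the support after finitely many steps, and linear convergence near a local minimizer \cite{IJT,ZPLX,GAITA,ABS,XY,HLMY,BLY}. For general data, it says neither which support is identified nor how long this takes.

The second class concerns Gauss-Seidel methods for quadratic functions. Keller \cite{Keller} treated singular systems. Oswald \cite{Oswald} showed that triangular truncation can cause a logarithmic loss in the rate. Sun and Ye \cite{SunYe} showed that CCD can be slower than gradient descent by a factor of order $N$ when the columns are nearly equal. Our examples borrow these two mechanisms. These works involve no thresholding and no selection of a support.

The third class describes slow motion along a manifold of equilibria \cite{Katz,LWA}. We follow its idea of projecting a small force along the fast dynamics. Its theorems require smoothness. Here the iteration is discontinuous, the force $\nabla\Phi$ is unbounded, and the manifold loses dimensions as coordinates vanish.

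In this paper, we answer the question in the limit $\lambda\to0$. Theorem \ref{T1} shows that $t/\lambda$ sweeps of CCD lead to the position at time $t$ of an explicit flow on $\{x:Ax=y\}$. It needs no assumption on $A$, $y$ or the initial point. By Theorem \ref{T2}, the flow almost always ends at a basic solution in finite time. For unit columns, its equation in orthonormal coordinates $\xi$ on the current face is
\[
\Big(\frac1\mu-\frac12\Big)\dot\xi+S\dot\xi=-\nabla_\xi\Phi ,
\]
where the skew-symmetric matrix $S$ depends on the order of the columns but not on $\mu$. For IJT the term $S$ is absent, and the stepsize only rescales time. For CCD, increasing $\mu$ speeds up the descent at every point exactly as long as $\mu\le 2/(1+2\|S\|)$. Theorem \ref{T3} proves this, together with the sharp bound $\|S\|\le\frac12\cot(\pi/N)$. Theorem \ref{T4} and Lemma \ref{Lex} show that neither experimental conclusion extends to all matrices, even those with a small restricted isometry constant. Theorems \ref{T5} and \ref{T6} compute the typical speed and the limit of $\|S\|$ for Gaussian matrices.

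Section II recalls the algorithm and constructs the flow. Section III proves convergence to the flow. Section IV derives the effect of the stepsize, and Section V concludes.

{\bf Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\Id$ is the identity matrix, and $\one$ is the all-ones vector. $A_i$ is the $i$-th column of $A$, and $A_I$ and $x_I$ are restrictions to an index set $I$. The vector $\nabla\Phi(x)$ has entries $q\sgn(x_i)|x_i|^{q-1}$ on the support of $x$ and zeros elsewhere. The positive constants $c$ and $C$ may change from line to line.

\section{The CCD Algorithm and Its Limit Flow}

We first write one sweep of the algorithm as a perturbed linear iteration, and then construct the flow that will be its limit.

\subsection{The CCD Algorithm}

Projecting $y$ onto the range of $A$ shifts $T_\lambda$ by a constant and does not change the iterates. We therefore assume that
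$\mathcal X=\{x:Ax=y\}$ is nonempty. Let $\prox(z)$ be the set of minimizers of $\frac12(v-z)^2+\lambda\mu|v|^q$, and put
\[
\varepsilon=\lambda^{\frac1{2-q}},\qquad \eta=(2\mu(1-q))^{\frac1{2-q}}\varepsilon,\qquad \tau=\frac{2-q}{2-2q}\,\eta .
\]
By \cite{BLR} (see also \cite[Section II]{ZPLX}), every $v\in\prox(z)$ satisfies either $v=0$ and $|z|\le\tau$, or
\[
|v|\ge\eta,\qquad |z|\ge\tau,\qquad z-v=\lambda\mu q\sgn(v)|v|^{q-1}.
\]
In both cases $|z-v|\le\tau$.

A \emph{sweep} of CCD replaces $x_i$ by an element of $\prox(x_i-\mu A_i^T(Ax-y))$ for $i=1,\dots,N$ in turn. Ties may be broken arbitrarily. Let $u^k$ be the iterate after $k$ sweeps from $u^0=x^0$, and put $d^k=u^{k+1}-u^k$ and $r^k=Au^k-y$. If $E$ is the strictly lower triangular part of $A^TA$, then
\begin{equation}\label{sweep}
u_i^{k+1}\in\prox(z_i^k),\qquad z^k=u^k-\mu(A^Tr^k+Ed^k).
\end{equation}
IJT is the same iteration with $E=0$. We always assume $0<\mu<1/L_{\max}$ for CCD and $0<\mu<\|A\|^{-2}$ for IJT. Sections II and III apply to both algorithms.

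Define $M=\mu^{-1}\Id+E$ and $g^k=(z^k-u^{k+1})/(\lambda\mu)$. Then
\begin{equation}\label{lin}
Md^k=-A^Tr^k-\lambda g^k,\qquad \lambda\|g^k\|\le C\varepsilon,
\end{equation}
and $g^k$ agrees with $\nabla\Phi(u^{k+1})$ on the support of $u^{k+1}$. The stepsize condition gives
\begin{equation}\label{pos}
M+M^T-A^TA\succeq\mu^{-1}\Id .
\end{equation}
It also gives the standard sufficient decrease inequality \cite{IJT}, \cite[Property 2]{ZPLX},
\begin{equation}\label{dec}
T_\lambda(u^k)-T_\lambda(u^{k+1})\ge c\|d^k\|^2,
\end{equation}
with $c=\frac12(\mu^{-1}-L_{\max})$ for CCD and $c=\frac12(\mu^{-1}-\|A\|^2)$ for IJT.

\subsection{The Limit Flow}

For an index set $I$, let $V_I$ be the space of vectors in $\ker A$ that are supported in $I$. Let the columns of $Z_I$ be an orthonormal basis of $V_I$. By (\ref{pos}), $h^TMh\ge\|h\|^2/(2\mu)$ for all $h$, so we may define
\[
P_I=Z_I(Z_I^TMZ_I)^{-1}Z_I^T ,
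\]
with $P_I=0$ if $V_I=\{0\}$. We drop the subscript when $I=\{1,\dots,N\}$. For $h\in V_I$ and $g\in\R^N$,
\begin{equation}\label{Pid}
P_IA^T=0,\qquad P_IMh=h,\qquad h^TMP_Ig=h^Tg,\qquad g^TP_Ig\ge\frac{\|P_Ig\|^2}{2\mu}.
\end{equation}

A \emph{cell} is a nonempty set consisting of all points of $\mathcal X$ with a given sign vector. A cell with support $I$ is convex and is open in a translate of $V_I$. The function $\Phi$ is smooth and strictly concave on it. If $V_I=\{0\}$, the cell is a single point, called a \emph{basic solution}. On a cell with support $I$ we consider the equation
\begin{equation}\label{ode}
\dot X=-P_I\nabla\Phi(X).
\end{equation}

\begin{lemma}\label{Lflow}
Let $X$ be the maximal forward solution of (\ref{ode}) in a cell, starting at $\hat x$. Then
\begin{equation}\label{energy}
-\frac{d}{dt}\Phi(X)=\dot X^TM\dot X\ge\frac{\|\dot X\|^2}{2\mu},\qquad
\|X(t)-X(t')\|^{2-q}\le2\mu N|t-t'| .
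\end{equation}
If $\hat x$ maximizes $\Phi$ on the cell, then $X$ is constant. Otherwise $X$ converges in finite time to a point of a cell with smaller support and smaller dimension.
\end{lemma}

\begin{proof}
The first part of (\ref{energy}) follows from (\ref{Pid}). With the Cauchy-Schwarz inequality, it gives
\[
\|X(t)-X(t')\|^2\le2\mu|t-t'|\,|\Phi(X(t))-\Phi(X(t'))|\le2\mu N|t-t'|\,\|X(t)-X(t')\|^q .
\]
A maximizer is a rest point. Otherwise, take $w$ in the cell with $\Phi(w)>\Phi(\hat x)$. The solution is bounded because $\Phi$ decreases, so concavity gives
\[
0<\Phi(w)-\Phi(\hat x)\le(w-X)^T\nabla\Phi(X)=-(w-X)^TM\dot X\le C\|\dot X\| .
\]
Thus $\Phi(X)$ decreases at a rate bounded away from zero, and the lifetime is finite. By (\ref{energy}), $X$ has a limit. By maximality, this limit is on the relative boundary of the cell.
\end{proof}

Let $\bar x=\hat x+PM(x^0-\hat x)$, where $\hat x\in\mathcal X$. By (\ref{Pid}), $\bar x$ does not depend on $\hat x$, and $x^0\mapsto\bar x$ is an affine projection onto $\mathcal X$. The {\bf limit flow} $X:[0,\infty)\to\mathcal X$ starts at $\bar x$, follows (\ref{ode}), and restarts in the new cell whenever it reaches a boundary. By Lemma \ref{Lflow}, it restarts at most $N$ times and eventually rests at the maximizer of a cell. We denote by $t^*$ the first time at which $X$ is a basic solution, with $t^*=\infty$ if there is no such time.

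\begin{remark}\label{R1}
For IJT, $\bar x$ is the orthogonal projection of $x^0$, and $P_I=\mu Z_IZ_I^T$. Hence $X$ is the gradient flow of $\Phi$ run at speed $\mu$, and its endpoint does not depend on $\mu$. For CCD with unit columns, $Z_I^T(E+E^T+\Id)Z_I=0$, and therefore
\begin{equation}\label{aS}
Z_I^TMZ_I=a\,\Id+S_I,\qquad a=\frac1\mu-\frac12,\qquad S_I=\frac12Z_I^T(E-E^T)Z_I .
\end{equation}
Equation (\ref{ode}) then balances the force $-\nabla\Phi$ against a friction of strength $a$ and a force perpendicular to the velocity, as in a magnetic field.
\end{remark}

\section{Convergence Analysis}

Throughout this section $A,y,q,\mu$ and $x^0$ are fixed, $\lambda\to0$, and constants do not depend on $\lambda$. We begin with the linear part of the iteration, then prove convergence to the limit flow, and finally show that $t^*$ is almost always finite.

\subsection{Basic Properties of a Sweep}

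Let $M_I$ be the principal submatrix of $M$ on $I$. The first property is classical \cite{Keller}.

\begin{property}\label{Pcon}
There is $\kappa<1$ such that $\|r-A_IM_I^{-1}A_I^Tr\|\le\kappa\|r\|$ for every $I$ and every $r$ in the range of $A_I$.
\end{property}

\begin{proof}
Put $d=-M_I^{-1}A_I^Tr$, which is nonzero when $r\neq0$. By (\ref{pos}),
$\|r+A_Id\|^2=\|r\|^2-d^T(M_I+M_I^T-A_I^TA_I)d<\|r\|^2$. Compactness of the unit sphere gives $\kappa$.
\end{proof}

Applying $P_I$ to (\ref{lin}) removes the residual. Moreover, $\Id-P_IM$ vanishes on $V_I$. Thus
\begin{equation}\label{avg}
P_IMd^k=-\lambda P_Ig^k,\qquad \|h-P_IMh\|\le C\|Ah\|\quad\text{for all $h$ supported in $I$}.
\end{equation}
These facts describe the first $k_0=\lceil\log^2(1/\lambda)\rceil$ sweeps.

\begin{property}\label{Pinit}
We have $\|r^k\|+\|d^k\|\le C\varepsilon$ for all $k\ge k_0$, and $u^{k_0}\to\bar x$.
\end{property}

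\begin{proof}
By (\ref{lin}) and Property \ref{Pcon}, $\|r^{k+1}\|\le\kappa\|r^k\|+C\varepsilon$. Since $\kappa^{k_0}=o(\varepsilon)$, this bounds $r^k$, and then (\ref{lin}) bounds $d^k$. Since $PM(x^0-\bar x)=0$, (\ref{avg}) gives
$u^{k_0}-\bar x=PM(u^{k_0}-x^0)+O(\varepsilon)=O(k_0\varepsilon)$.
\end{proof}

\subsection{Convergence to the Limit Flow}

The main difficulty arises when a coordinate approaches zero. The residual can then be as large as the threshold $\tau$, so coordinates that were already zero can become active again. The next lemma shows that such an episode has negligible duration and displacement.

\begin{lemma}\label{Lcap}
Let $\hat x\in\mathcal X$ have support $I$, and suppose that $u^{k'}\to\hat x$ for some $k'=k'(\lambda)\ge k_0$. Then there are $k''>k'$ and $\beta$, with $\beta/\lambda\to\infty$ and $\beta/\varepsilon\to0$, such that
\begin{enumerate}
\item[(a)] $\lambda(k''-k')\to0$ and $\max_{k'\le k\le k''}\|u^k-\hat x\|\to0$;
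\item[(b)] for small $\lambda$, the support of $u^{k''}$ is $I$ and $\|r^{k''}\|\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $J=I^c$, $\rho=\|u^{k'}-\hat x\|^q+\varepsilon^q$ and $\beta=\lambda\rho^{q-1}$. Then $\rho\to0$ and $\varepsilon/\rho\to0$. Hence $\beta/\lambda\to\infty$ and $\beta/\varepsilon=(\varepsilon/\rho)^{1-q}\to0$.

\emph{Step 1: a short sweep identifies the support.} Suppose that $v=u^{k+1}$ satisfies $\|v-\hat x\|\le\rho$, and write $r=r^{k+1}$. Since $r-A_Jv_J=A_I(v_I-\hat x_I)$ lies in the range of $A_I$, there is a vector $h$ with
\[
h_J=v_J,\qquad Ah=r,\qquad \|h\|\le C(\|r\|+\|v_J\|).
\]
The entries of $v_I$ are bounded away from zero, so $g_I^k$ is bounded. Also
\[
\lambda h_J^Tg_J^k=\lambda q\sum_{j\in J}|v_j|^q\ge\lambda q\|v_J\|^q\ge q\beta\|v_J\| .
\]
By (\ref{lin}), $A^Tr+\lambda g^k=(A^TA-M)d^k$. Taking the inner product with $h$ gives a constant $C_1$ such that
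\[
\|r\|^2+q\beta\|v_J\|\le C_1(\|d^k\|+\lambda)(\|r\|+\|v_J\|).
\]
Call sweep $k$ \emph{short} if $\|d^k\|\le q\beta/(4C_1)$. For a short sweep and small $\lambda$, we obtain
\[
\|r\|^2+\frac{q\beta}2\|v_J\|\le\frac{q\beta}2\|r\| .
\]
Thus $\|v_J\|\le\|r\|\le\beta<\eta$. Nonzero entries of $v$ have modulus at least $\eta$, so $v_J=0$.

\emph{Step 2: a short sweep occurs soon.} Since $\varepsilon^2=\lambda\varepsilon^q$, Property \ref{Pinit} gives $T_\lambda(u^{k'})\le\lambda(\Phi(\hat x)+C\rho)$. If $\|v-\hat x\|\le\rho$, then keeping only the penalty terms in $I$ gives $T_\lambda(v)\ge\lambda(\Phi(\hat x)-C\rho)$. Suppose that none of the sweeps $k',\dots,k-1$ is short and that $\|u^k-\hat x\|\le\rho$. Then (\ref{dec}) gives $c\beta\sum_{l=k'}^{k-1}\|d^l\|\le C\lambda\rho$, and hence
\begin{equation}\label{len}
\sum_{l=k'}^{k-1}\|d^l\|\le C\rho^{2-q},\qquad \lambda(k-k')\le C\rho^{3-2q}.
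\end{equation}
It follows that $\|u^{k+1}-\hat x\|\le\rho^{1/q}+C\rho^{2-q}+C\varepsilon\le\rho$ for small $\lambda$. By induction, the iterates stay within $\rho$ of $\hat x$ until the end of the first short sweep. By (\ref{len}), such a sweep $k$ exists and $\lambda(k-k')\to0$. Take $k''=k+1$.
\end{proof}

Once the residual is well below the threshold, the algorithm behaves like an Euler scheme.

\begin{lemma}\label{Ltrack}
In the setting of Lemma \ref{Lcap}, let $Y$ solve (\ref{ode}) with $Y(0)=\hat x$, and suppose that it stays in the cell of $\hat x$ on $[0,t]$. Then, for small $\lambda$, $u^{k''+l}$ has support $I$ for $0\le l\le t/\lambda$, and $u^{k''+l}-Y(\lambda l)\to0$ uniformly in these $l$. If $\hat x$ is basic, both claims hold for all $l\ge0$.
\end{lemma}

\begin{proof}
Choose $b>0$ with $|Y_i|\ge2b$ on $[0,t]$ for all $i\in I$. We prove by induction that, for $k=k''+l$, the support of $u^k$ is $I$, $\|r^k\|\le\beta$, and $\|u^k-Y(\lambda l)\|\le b$.

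Assume this up to $k$, and go through the sweep in order. If $d_j^k=O(\beta)$ for $j<i$, then $z_i^k-u_i^k=O(\beta)$ by (\ref{sweep}). For $i\notin I$, this gives $|z_i^k|<\tau$, so $d_i^k=0$. For $i\in I$, it gives $|d_i^k|\le\tau+O(\beta)\le b/2$. Then $g_i^k$ is bounded, and $d_i^k=z_i^k-u_i^k-\lambda\mu g_i^k=O(\beta)$. So the support and the signs are preserved.

The residual $r^k$ lies in the range of $A_I$. The rows of (\ref{lin}) in $I$ and Property \ref{Pcon} therefore give $\|r^{k+1}\|\le\kappa\beta+C\lambda\le\beta$. Finally, (\ref{avg}) gives
\[
u^{k+1}=\hat x-\lambda\sum_{j=k''}^{k}P_I\nabla\Phi(u^j)+o(1)
\]
uniformly in $k$, because $g_I^j=(\nabla\Phi(u^j))_I+O(\beta)$. The map $\nabla\Phi$ is Lipschitz on the vectors with the signs of $\hat x$ whose nonzero entries have modulus at least $b/2$. The discrete Gronwall inequality now gives a uniform $o(1)$ error, which closes the induction. If $\hat x$ is basic, then $P_I=0$ and no bound on $l$ is needed.
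\end{proof}

\begin{theorem}\label{T1}
For all $A$, $y$, $x^0$, $0<q<1$ and admissible $\mu$, the following hold as $\lambda\to0$.
\begin{enumerate}
\item[(a)] For every $t>0$, $\ \max_{k_0\le k\le t/\lambda}\|u^k-X(\lambda k)\|\to0$.
\item[(b)] Suppose that $t^*<\infty$. Then the convergence is uniform over all $k\ge k_0$. For every small $\lambda$, the iterates converge to a strict local minimizer of $T_\lambda$ with the same support as $X(t^*)$. The number $k^*$ of sweeps after which the support no longer changes satisfies $\lambda k^*\to t^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0=t_0<t_1<\dots<t_n$ be the times at which $X$ starts or restarts, and put $t_{n+1}=\infty$. Suppose that there is $k_j\ge k_0$ with $\lambda k_j\to t_j$ and $\max_{k_0\le k\le k_j}\|u^k-X(\lambda k)\|\to0$. For $j=0$, this is Property \ref{Pinit}. Apply Lemmas \ref{Lcap} and \ref{Ltrack} at $\hat x=X(t_j)$. Since $X$ is uniformly continuous, they give (a) for every $t<t_{j+1}$. If $j<n$, letting $t$ increase to $t_{j+1}$ slowly enough as $\lambda\to0$ produces $k_{j+1}$. This proves (a).

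If $t^*<\infty$, then $t^*=t_n$. Let $I$ be the support of $X(t^*)$. The last claim of Lemma \ref{Ltrack} gives uniform convergence and $\limsup\lambda k^*\le t^*$. For $t<t^*$, the support of $X(t)$ strictly contains $I$, so (a) gives $\liminf\lambda k^*\ge t^*$.

Now fix a small $\lambda$. The late iterates lie in a small fixed closed ball about $X(t^*)$ in $\R^I$. On this ball the restriction of $T_\lambda$ has Hessian $A_I^TA_I+O(\lambda)\succ0$. Its gradient at $u^{k+1}$ is $((A^TA-M)d^k)_I$, which tends to zero by (\ref{dec}). Hence $u^k$ converges to the unique critical point in the ball. A nonzero point at which the gradient on the support vanishes and the Hessian on the support is positive definite is a strict local minimizer of $T_\lambda$, and so is the origin \cite[Theorem 3.2 and Remark 3.1]{HLMY}.
\end{proof}

\subsection{Convergence to a Basic Solution}

We next show that the hypothesis of Theorem \ref{T1}(b) almost always holds. The volume argument below is modeled on Saari's proof that collisions are improbable in celestial mechanics \cite{Saari}.

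\begin{theorem}\label{T2}
For all $A$, $y$, $q$ and admissible $\mu$, we have $t^*<\infty$ for almost every $x^0\in\mathcal X$, and for almost every $x^0\in\R^N$.
\end{theorem}

\begin{proof}
Let $\mathcal B\subset\mathcal X$ be the set of starting points with $t^*=\infty$. It contains no basic solution. We show by induction on $\ell$ that it is a null subset of every cell $\mathcal C$ of dimension $\ell\ge1$. Let $I$ be the support of $\mathcal C$. By Lemma \ref{Lflow}, the flow exits $\mathcal C$ from every starting point except at most one.

\emph{Case 1: exit through a cell of dimension at most $\ell-2$.} The divergence of (\ref{ode}) on $\mathcal C$ is $q(1-q)\sum_{i\in I}(P_I)_{ii}|x_i|^{q-2}$, which is nonnegative by (\ref{Pid}). So the flow does not decrease volume. Consider the points of a fixed bounded set that exit in this way at a time in $(j\delta,(j+1)\delta]$. By (\ref{energy}), at time $j\delta$ they lie in a bounded set and within $C\delta^{1/(2-q)}$ of the cells of codimension at least two. Their volume is therefore at most $C\delta^{2/(2-q)}$. Summing over $j\le t/\delta$ gives $O(\delta^{q/(2-q)})$ for each fixed $t$. Letting $\delta\to0$ shows that Case 1 occurs on a null set.

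\emph{Case 2: exit through a cell $\mathcal C'$ of dimension $\ell-1$.} If $\ell=1$, then $\mathcal C'$ is a basic solution and there is nothing to prove. Otherwise, near a point of $\mathcal C'$, choose orthonormal affine coordinates $(s,\xi)\in\R\times\R^{\ell-1}$ in which $\mathcal C=\{s>0\}$. Each $x_i$ that vanishes on $\mathcal C'$ is a multiple of $s$. Thus $\Phi=cs^q+\Psi$ with $c>0$ and $\Psi$ smooth. If $n\in V_I$ is the inner unit normal, then
\[
s^{1-q}\dot X=-cqP_In-s^{1-q}P_I\nabla\Psi,\qquad n^TP_In>0 .
\]
Hence $s$ decreases near the chosen point, and $d\xi/ds$ is continuous for $s\ge0$ and Lipschitz in $\xi$. So the exit map from each nearby slice $\{s=s_0\}$ is locally bi-Lipschitz. By the induction hypothesis and Fubini's theorem, $\mathcal B\cap\mathcal C$ is null in a neighborhood of the chosen point. Countably many such neighborhoods cover $\mathcal C'$. Every point of $\mathcal B$ in Case 2 enters one of them at a rational time, and the flow at a fixed time is a local diffeomorphism. These points therefore form a null set.

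This proves the first claim. The second follows because $x^0\mapsto\bar x$ is an affine map onto $\mathcal X$.
\end{proof}

\section{Effect of the Stepsize}

From now on the columns of $A$ have unit norm, as in the experiments of \cite{ZPLX}. For CCD we then have $0<\mu<1$ and $a>\frac12$. We compare stepsizes first at a given point, then over a whole run, and finally for Gaussian matrices.

\subsection{The Critical Stepsize}

For a point $x$ with support $I$, regarded as a solution for the data $y=Ax$, define the \emph{speed}
\begin{equation}\label{speed}
R_\mu(x)=\nabla\Phi(x)^TP_I\nabla\Phi(x)=a\,w^T(a^2\Id+S_I^TS_I)^{-1}w,\qquad w=Z_I^T\nabla\Phi(x).
\end{equation}
The second equality follows from (\ref{aS}). The speed is the rate at which the flow decreases $\Phi$ at $x$. By Theorem \ref{T1} and Property \ref{Pinit}, $T_\lambda(u^{\lfloor t/\lambda\rfloor})/\lambda\to\Phi(X(t))$. So $\lambda^2R_\mu$ is, to leading order, the average decrease of the objective per sweep. Put
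\[
\sigma=\|S\|,\qquad \mu_A=\frac2{1+2\sigma},\qquad H(\mu,s)=a+\frac{s^2}a .
\]

\begin{theorem}\label{T3}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] Let $0<\mu_1<1$. The map $\mu\mapsto R_\mu(x)$ is nondecreasing on $(0,\mu_1]$ for every $x$ if and only if $\mu_1\le\mu_A$.
\item[(b)] If $\sigma>\frac12$, the smallest constant $C$ such that $R_{\mu'}(x)\le CR_\mu(x)$ for all $x$ and all $0<\mu'<\mu<1$ is $\sigma+\frac1{4\sigma}$.
\item[(c)] $\sigma\le\frac12\cot(\pi/N)$, with equality for $A=(1,\dots,1)$.
\end{enumerate}
In particular, a larger stepsize never lowers the speed when $N\le4$. For $N\ge5$, the worst-case factor by which it can do so is exactly $1/\sin(2\pi/N)$.
\end{theorem}

\begin{proof}
Since $V_I\subset\ker A$, the matrix $S_I$ is a compression of $S$, and $\|S_I\|\le\sigma$. By (\ref{speed}), $R_\mu(x)$ is a combination of the functions $1/H(\mu,s)$, $0\le s\le\sigma$, with nonnegative weights that do not depend on $\mu$. Conversely, every vector with no zero entry equals $\nabla\Phi(x)$ for some $x$. So the weights can be concentrated as closely as we wish on $s=\sigma$.

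As a function of $a$, $H$ decreases on $(0,s]$ to the value $2s$ and increases afterwards. Since $\mu\le\mu_A$ means $a\ge\sigma$, this proves (a). The supremum of $H(\mu,s)/H(\mu',s)$ over $\mu'<\mu<1$ is $1$ if $s\le\frac12$. Otherwise it is $(\frac12+2s^2)/(2s)=s+\frac1{4s}$, which increases with $s$. This proves (b).

For (c), let $U$ be the strictly lower triangular matrix of ones. Put $\omega=e^{2\pi\ii/N}$ and $f_n=(\omega^{nj})_{j=1}^N/\sqrt N$. Summing a geometric series gives, for $0<n<N$,
\begin{equation}\label{fourier}
Uf_n=\Big(-\frac12-\frac\ii2\cot\frac{\pi n}N\Big)f_n+\text{a multiple of }\one .
\end{equation}
Hence $|\mathrm{Im}\,f^*Uf|\le\frac12\cot(\pi/N)\|f\|^2$ for every complex $f\perp\one$. Let $\zeta$ be a complex unit vector with $A\zeta=0$. For each row $\alpha$ of $A$, put $f^{(\alpha)}=(A_{\alpha j}\zeta_j)_j$. Then
\[
f^{(\alpha)}\perp\one,\qquad \sum_\alpha\|f^{(\alpha)}\|^2=1,\qquad \zeta^*E\zeta=\sum_\alpha(f^{(\alpha)})^*Uf^{(\alpha)} .
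\]
Since $\sigma$ is the maximum of $|\mathrm{Im}\,\zeta^*E\zeta|$ over such $\zeta$, the bound follows. For $A=(1,\dots,1)$, it is attained at $\zeta=f_1$.
\end{proof}

\begin{remark}
The vectors $\zeta_1A_1,\dots,\zeta_NA_N$ are the edges of a closed polygon in $\mathbf C^m$. Up to sign, $\mathrm{Im}\,\zeta^*E\zeta$ is twice the sum of the signed areas of its projections on the $m$ coordinate planes. Thus $S$ is an area form, and (c) is the isoperimetric inequality for polygons, with its classical Fourier proof \cite{Schoenberg}.
\end{remark}

\subsection{Running Time and Output}

Different stepsizes produce different trajectories, so a comparison of speeds does not by itself compare complete runs. We now make that comparison for a family of problems. Assume that
\begin{equation}\label{fam}
\dim\ker A=2,\qquad \ker A\perp\one,\qquad y=A\one .
\end{equation}
The positive cell $\mathcal C$ is then a bounded polygon. Its vertices are basic solutions with distinct supports, and $\one$ maximizes $\Phi$ on it.

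\begin{theorem}\label{T4}
Assume (\ref{fam}).
\begin{enumerate}
\item[(a)] Let $x^0$ be uniformly distributed on the circle of radius $\rho$ about $\one$ in $\mathcal C$. As $\rho\to0$,
\[
\frac{t^*}{\log(1/\rho)}\to\frac{H(\mu,\sigma)}{q(1-q)}\quad\text{in probability}.
\]
For IJT the same holds with $1/\mu$ in place of $H(\mu,\sigma)$.
\item[(b)] Suppose that $\sigma>0$, and let $\mathcal I\subset(0,1)$ be any nonempty open interval. If $x^0\in\mathcal C\setminus\{\one\}$ is close enough to $\one$, then every vertex of $\mathcal C$ is the endpoint $X(t^*)$ of the CCD flow from $x^0$ for some $\mu\in\mathcal I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=\one+Z\xi$, and identify $\R^2$ with $\mathbf C$ so that $S$ is multiplication by $\ii\sigma$. Then (\ref{ode}) reads $(a+\ii\sigma)\dot\xi=q(1-q)\xi+O(|\xi|^2)$, with a smooth remainder. Put $\xi=\varrho e^{\ii\theta}$. There is $\rho_0>0$ such that, for $0<\varrho\le\rho_0$, the radius increases and
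\begin{equation}\label{polar}
\frac{dt}{d\log\varrho}=\frac{H(\mu,\sigma)}{q(1-q)}+O(\varrho),\qquad \frac{d\theta}{d\log\varrho}=-\frac\sigma a+O(\varrho).
\end{equation}
The $\theta$-derivatives of the remainders are also $O(\varrho)$, and all these bounds are locally uniform in $\mu$. For IJT, replace $(a,\sigma)$ by $(1/\mu,0)$.

(a) The time from radius $\rho$ to radius $\rho_0$ is $\frac{H(\mu,\sigma)}{q(1-q)}\log(1/\rho)+O(1)$. By (\ref{polar}), the flow map between the two circles has angular derivative bounded above and below, uniformly in $\rho$. So the arrival angle has a uniformly bounded density. The remaining time depends only on this angle. It is finite for almost every angle, since otherwise the backward orbits would give a set of positive area with $t^*=\infty$, contrary to Theorem \ref{T2}. Hence the remaining time is bounded in probability.

(b) Fix a vertex $v$, and let $J$ be its set of zero coordinates. Since $v$ is basic, $\|h\|\le C\|h_J\|$ on $\ker A$. Thus $\Phi(v+h)\ge\Phi(v)+\|h_J\|^q-C\|h_J\|>\Phi(v)$ for small nonzero $h\in\ker A$. Take a small closed ball about $v$ in $\mathcal X$ that contains no maximizer of any other cell. Let $\mathcal O$ be the set of points of $\mathcal C$ in this ball at which $\Phi$ is below its minimum on the boundary of the ball. It is open in $\mathcal C$ and nonempty. For every $\mu$, a flow starting in $\mathcal O$ stays in the ball, and so ends at $v$.

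Fix $\mu_0\in\mathcal I$, and let $Y$ be the backward orbit in $\mathcal C$ of a point of $\mathcal O$ for this stepsize. We claim that $Y$ enters the disc $\varrho<\rho_0$. We have $\frac d{dt}\Phi(Y)=a\|\dot Y\|^2$ and
\[
(\one-Y)^TM\dot Y=q\sum_i(Y_i^{q-1}-Y_i^q)\ge\Phi(\one)-\Phi(Y).
\]
So $\|\dot Y\|$ is bounded below outside the disc, and tends to infinity at the boundary of $\mathcal C$. If the claim failed, $Y$ would converge in finite time to a boundary point $w$, as in Lemma \ref{Lflow}. Near $w$, however, the positive quantity $\sum_{j:w_j=0}Y_j^q$ has derivative $a\|\dot Y\|^2-O(\|\dot Y\|)>0$, so it cannot tend to zero.

Thus some point $w'$ with $0<\varrho<\rho_0$ flows into $\mathcal O$ for $\mu=\mu_0$. By continuous dependence, it does so for all $\mu$ in a nondegenerate compact interval $\mathcal I'\subset\mathcal I$. By (\ref{polar}), the backward orbit of $w'$ meets the circle of radius $\rho$ at the angle $(\sigma/a)\log(1/\rho)+O(1)$. This angle is continuous in $\mu$, and for small $\rho$ it varies by more than $2\pi$ over $\mathcal I'$. Hence every point of that circle flows through $w'$ to $v$ for some $\mu\in\mathcal I'$. There are finitely many vertices, so (b) follows.
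\end{proof}

By Theorem \ref{T1}(b), these are statements about the number of sweeps and the output of the algorithm for all small $\lambda$. The next lemma provides matrices with large $\sigma$. Its two parts adapt the mechanisms of \cite{SunYe} and \cite{Oswald}, respectively.

\begin{lemma}\label{Lex}
There are matrices with unit columns that satisfy (\ref{fam}) and either of the following.
\begin{enumerate}
\item[(a)] $N\ge3$ is given, and $\sigma$ is arbitrarily close to $\frac12\cot(\pi/N)$.
\item[(b)] $\delta\in(0,\frac12)$ is given, $N\to\infty$ through multiples of $4$, and $\sigma\sim\frac\delta\pi\log N$. Moreover, $\|A\|^2\le1+2\delta$, and $\|Ah\|^2\ge(1-2\delta)\|h\|^2$ whenever $h$ has at most $\delta N/2$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0<l<N/2$. Choose $A$ with $A^TA=\sum_jc_jf_jf_j^*$, where indices are taken modulo $N$, and the numbers $c_j=c_{-j}\ge0$ have mean $1$ and vanish exactly at $j=\pm l$. The columns have unit norm, and the complexified kernel is spanned by $f_{\pm l}$. So (\ref{fam}) holds with $y=A\one$. The real and imaginary parts of $f_l$ are orthogonal and of equal length, so $\sigma=|\mathrm{Im}\,f_l^*Ef_l|$. Since $f_l^*Ef_l=\frac1N\sum_jc_jf_{l-j}^*Uf_{l-j}$, (\ref{fourier}) gives
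\[
\sigma=\frac1{2N}\Big|\sum_{j\ne l}c_j\cot\frac{\pi(j-l)}N\Big| .
\]
For (a), take $l=1$ and let $c_0\to N$. For (b), take $N=4l$. Put $c_j=\frac N{N-2}(1+\delta)$ for $|j|<l$ and $c_j=\frac N{N-2}(1-\delta)$ for $l<j<3l$. Then
\[
\sigma=\frac\delta{N-2}\sum_{n=1}^{2l-1}\cot\frac{\pi n}N\sim\frac\delta\pi\log N,
\]
and $\|A\|^2\le1+2\delta$ for large $N$. The rows of $Z$ have squared norm $2/N$, so $\|Z^Th\|^2\le\delta\|h\|^2$ for the stated $h$. Hence $\|Ah\|^2\ge(1-\delta)^2\|h\|^2$.
\end{proof}

\begin{remark}
For the matrices in (b), the stepsize that minimizes the running-time constant in Theorem \ref{T4}(a) is $\mu_A$, which tends to zero. Even this stepsize gives $H=2\sigma\to\infty$, whereas IJT with $\mu=\frac12$ gives the constant $2$. Thus a small restricted isometry constant neither makes large stepsizes best nor makes CCD as fast as IJT. Also, when $\sigma>0$, the linearization at $\one$ has the non-real eigenvalues $q(1-q)/(a\pm\ii\sigma)$. So the limit flow is not the gradient flow of any smooth function in any Riemannian metric.
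\end{remark}

\subsection{Gaussian Measurement Matrices}

Let $\tilde A$ have independent $\mathcal N(0,1/m)$ entries, and let $A$ be obtained by normalizing its columns. We let $m,N\to\infty$ with $N/m\to\gamma\in(1,\infty)$. In this subsection, constants do not depend on $N$, and ``with high probability'' means with probability tending to one.

Split $\{1,\dots,N\}$ into intervals by repeated halving. Let $E_j$ keep the entries of $E$ whose two indices are first separated at the $j$-th halving. Then $E=\sum_{j\le\lceil\log_2N\rceil}E_j$.

\begin{lemma}\label{Lgauss}
With high probability, the $m$ singular values of $A$, and of every matrix obtained by deleting one column of $A$, lie in $[c,C]$. Moreover, $\|E_j\|\le C(2^{-j/2}+\sqrt{\log N/N})$ for all $j$, and hence $\|E\|\le C$.
\end{lemma}

\begin{proof}
For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. Take $t=3\sqrt{\log N}$. Apply the bound to the $O(N)$ submatrices of $\sqrt m\tilde A$ given by all columns, all but one column, single columns, and the intervals of the splitting. The column norms of $\tilde A$ are then $1+O(\sqrt{\log N/N})$, and the first claim follows. We also obtain $\|A_J^TA_J-\Id\|\le C(\sqrt{|J|/N}+\sqrt{\log N/N})$ for every interval $J$ of the splitting. The matrix $E_j$ is block diagonal over the intervals $J$ of level $j-1$, and the nonzero part of each block is a submatrix of $A_J^TA_J-\Id$. This gives the second claim.
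\end{proof}

We first compute the speed at a point chosen independently of $A$. Equations of the following type are known for free multiplicative Poisson laws \cite{BV}. We give a direct leave-one-out proof.

\begin{theorem}\label{T5}
For $0<\mu<1$, let $p$ be the unique positive solution of
\begin{equation}\label{peq}
\frac1p-\frac1{e^{\gamma p}-1}=\frac1\mu .
\end{equation}
Then $p$ increases strictly with $\mu$, and $\max_k|P_{kk}-p|\to0$ in probability. If $x$ is deterministic with $c\le|x_i|\le C$ for all $i$, then $R_\mu(x)/\|\nabla\Phi(x)\|^2\to p$ in probability.
\end{theorem}

\begin{proof}
The left side of (\ref{peq}) has derivative $-p^{-2}+\gamma/(4\sinh^2(\gamma p/2))<0$, and it decreases from $\infty$ to $0$. This gives uniqueness and monotonicity.

Put $B_j=\Id-\mu A_jA_j^T$, which has norm at most one. Define
\[
\Pi_{<k}=B_{k-1}\cdots B_1,\quad \Pi_{>k}=B_N\cdots B_{k+1},\quad W=(\Id-B_N\cdots B_1)^{-1},\quad W_k=(\Id-\Pi_{>k}\Pi_{<k})^{-1}.
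\]
The product $B_N\cdots B_1$ is the residual map of a sweep with $\lambda=0$, so $W^{-1}=AM^{-1}A^T$. For $u=M^{-1}A^Tv$, we have $v^TW^{-1}v=u^TMu\ge\|u\|^2/(2\mu)$. By Lemma \ref{Lgauss}, $\|W\|\le C$ with high probability. The same argument with one column deleted bounds every $W_k$.

\emph{Step 1: an exact formula.} Let $e_k$ be the $k$-th unit vector. By (\ref{Pid}), $h=Pe_k$ satisfies $Ah=0$ and $Mh+A^Tv=e_k$ for some $v$. Put $v_j=v+\sum_{i\le j}h_iA_i$. Then $v_0=v_N=v$, and row $j$ reads $h_j/\mu+A_j^Tv_{j-1}=(e_k)_j$. Thus $v_j=B_jv_{j-1}$ for $j\ne k$. Consequently $v=\Pi_{>k}(\Pi_{<k}v+h_kA_k)$, that is, $v=h_kW_k\Pi_{>k}A_k$. Row $k$ now gives
\begin{equation}\label{Pkk}
P_{kk}\,(\mu^{-1}+\psi_k)=1,\qquad \psi_k=A_k^T\Pi_{<k}W_k\Pi_{>k}A_k .
\end{equation}
Since $0\le P_{kk}\le\|P\|\le1/a\le2$, we have $\mu^{-1}+\psi_k\ge\frac12$.

\emph{Step 2: a recursion.} Put $F_k=\frac1m\tr(B_k\cdots B_1W)$ and $\psi=F_N$, so that $F_0=1+\psi$. The resolvent identity is $W=W_k-\mu W_k\Pi_{>k}A_kA_k^T\Pi_{<k}W$. Multiplying it on the left by $A_k^T\Pi_{<k}$ and using (\ref{Pkk}), we obtain
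\begin{equation}\label{rec}
F_{k-1}-F_k=\frac\mu mA_k^T\Pi_{<k}WA_k=\frac{P_{kk}}mA_k^T\Pi_{<k}W_kA_k .
\end{equation}
If a matrix $Q$ is independent of $A_k$, concentration on the sphere \cite{Ledoux} gives $|A_k^TQA_k-\frac1m\tr Q|\le t\|Q\|$ with probability at least $1-2e^{-cmt^2}$. Apply this with $t=m^{-1/3}$ to the quadratic forms containing $W_k$ in (\ref{Pkk}) and (\ref{rec}). Since $W-W_k$ has rank at most one, with high probability and uniformly in $k$,
\[
\psi_k=\tfrac1m\tr W_k-1+o(1)=\psi+o(1),\qquad A_k^T\Pi_{<k}W_kA_k=F_{k-1}+o(1).
\]
Hence $P_{kk}=p_N+o(1)$, where $p_N=(\mu^{-1}+\psi)^{-1}\in[c,3]$. Also $F_k=(1-p_N/m)F_{k-1}+o(1/m)$. Iterating gives $\psi=e^{-\gamma p_N}(1+\psi)+o(1)$. Thus $p_N$ satisfies (\ref{peq}) up to $o(1)$, and $p_N\to p$.

\emph{Step 3: the off-diagonal entries.} Let $g=\nabla\Phi(x)$. Multiplying the columns of $A$ by independent random signs $s_i$ preserves the law of $A$ and replaces $P_{ij}$ by $s_is_jP_{ij}$. So $\sum_{i\ne j}g_ig_jP_{ij}$ has second moment at most $2\|g\|_\infty^4\,\mathbf E\sum_{i,j}P_{ij}^2=O(N)$. Since $\|g\|^2\ge cN$, the last claim follows.
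\end{proof}

\begin{remark}
As $\mu\to1$, (\ref{peq}) becomes $p=1-e^{-\gamma p}$, the equation for the giant component of a random graph with mean degree $\gamma$. For $\gamma=2$, (\ref{peq}) gives $p\approx0.322$ at $\mu=0.5$ and $p\approx0.744$ at $\mu=0.95$. For IJT the average diagonal entry of $P$ is $\mu(1-m/N)$, which is asymptotically below $0.086$ at $\gamma=2$ for every admissible $\mu$.
\end{remark}

The points visited by the flow depend on $A$, so Theorem \ref{T5} does not apply to them. Through Theorem \ref{T3}, the next result applies to all points at once. Its proof uses the following case of the strong convergence theorem of Fan, Sun and Wang \cite{FSW}, whose complex version is due to Male \cite{Male}.

\emph{Let $\Gamma$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Partition the indices into a fixed number of intervals with positive limiting relative sizes. For every fixed self-adjoint polynomial in $\Gamma$ and the coordinate projections on these intervals, the empirical spectral distribution converges in probability to a deterministic law. The norm converges in probability to the largest modulus of a point in the support of that law.}

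\begin{theorem}\label{T6}
In probability,
\[
\sigma\to\sigma_\gamma=\frac12\min_{0<v<\pi}\Big(\frac\gamma v-\cot v\Big),\qquad \mu_A\to\frac2{1+2\sigma_\gamma}.
\]
Put $\gamma_c=\max_{0<v<\pi}v(1+\cot v)\approx1.667$. If $\gamma<\gamma_c$, then with high probability $R_\mu(x)$ is nondecreasing in $\mu\in(0,1)$ for every $x$. If $\gamma>\gamma_c$, then with high probability this fails for some $x$.
\end{theorem}

\begin{proof}
\emph{Step 1: the limiting spectrum.} Let $\nu_N$ give mass $1/N$ to each eigenvalue of the Hermitian matrix $\ii S$. This measure is symmetric, and by Lemma \ref{Lgauss} it is supported in a fixed interval with high probability. By Theorem \ref{T5}, for every $a>\frac12$,
\[
\int\frac{d\nu_N(s)}{a+\ii s}=\frac1N\tr P\to p .
\]
These integrals determine a compactly supported measure, so $\nu_N$ converges in probability to a deterministic measure $\nu$. Let $b$ be the right endpoint of its support, and put
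\[
v(z)=\frac\gamma2\int\frac{d\nu(s)}{z-s},\qquad \chi(v)=\frac12\Big(\frac\gamma v-\cot v\Big).
\]
Then $p=2\ii\,v(\ii a)/\gamma$. Equation (\ref{peq}) reads $a=\frac1p-\frac12\coth(\gamma p/2)$, which is $\chi(v(\ii a))=\ii a$. By analytic continuation, $\chi(v(z))=z$ on $\mathbf C\setminus[-b,b]$.

On $(0,\pi)$, the derivative $\chi'$ vanishes only at the point $v_*$ where $v/\sin v=\sqrt\gamma$. The function $\chi$ decreases from $\infty$ to $\sigma_\gamma$ on $(0,v_*]$. For real $z>b$, $v(z)$ is positive, tends to $0$ as $z\to\infty$, and satisfies $\chi'(v)v'=1$. So it stays in $(0,v_*)$, and $z=\chi(v(z))>\sigma_\gamma$. This gives $b\ge\sigma_\gamma$. If $b>\sigma_\gamma$, the inverse of $\chi$ on $(0,v_*)$ would continue $v$ analytically across $b$, with real values on the real axis. By Stieltjes inversion, $\nu$ would have no mass near $b$, a contradiction. Hence $b=\sigma_\gamma$, and $\sigma\ge\sigma_\gamma-o(1)$ in probability.

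\emph{Step 2: no outliers.} Put $\hat S=ZSZ^T=\frac12ZZ^T(E-E^T)ZZ^T$, and fix $\delta>0$. By Lemma \ref{Lgauss}, for a large fixed $n$, the projection $ZZ^T$ is close in norm to $(\Id-A^TA/C)^n$, and $E$ is close in norm to $\sum_{j\le n}E_j$. The latter sum is a polynomial in $A^TA$ and the projections on the $2^n$ intervals of level $n$. Moreover, $\|A-\tilde A\|\to0$ in probability, and $\tilde A$ is an off-diagonal block of a GOE matrix of size $m+N$, up to a convergent scalar factor.

So there is a fixed self-adjoint polynomial $Q$ of the kind stated above with $\|\ii\hat S-Q\|\le\delta$ with high probability, where $\hat S$ is padded with zeros. Let $b_Q$ be the limit of $\|Q\|$. A positive proportion of the singular values of $Q$ exceed $b_Q-\delta$. By Weyl's inequality, a positive proportion of those of $\hat S$ exceed $b_Q-2\delta$. Step 1 then gives $b_Q-2\delta\le\sigma_\gamma$. Hence $\sigma\le b_Q+2\delta\le\sigma_\gamma+4\delta$ with high probability.

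Finally, $\sigma_\gamma<\frac12$ when $\gamma<\gamma_c$, and $\sigma_\gamma>\frac12$ when $\gamma>\gamma_c$. The last claims follow from Theorem \ref{T3}(a).
\end{proof}

\begin{remark}
The experiments of \cite{ZPLX} have $N/m=2$, for which $\sigma_\gamma\approx0.628$. The limiting critical stepsize is about $0.89$, below the recommended $0.95$. By Theorem \ref{T3}(b), however, the possible loss of speed is less than $3\%$, so the recommendation is nearly optimal there in this sense. As $\gamma\to\infty$, we have $\sigma_\gamma\sim\gamma/(2\pi)$. The critical stepsize then decays like $2\pi/\gamma$, and the possible loss grows like $\gamma/(2\pi)$.
\end{remark}

\section{Conclusion}

We have described the CCD algorithm for $l_q$ regularization, from the initial point to the final support, in the limit of small $\lambda$. We have shown that
\begin{enumerate}
\item[(i)] the iterates follow a flow with a skew-symmetric term that is absent for IJT. For almost every initial point, this flow determines the output, and the support is identified after $(t^*+o(1))/\lambda$ sweeps;
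\item[(ii)] the stepsize can change the output. For unit columns, increasing it speeds up the descent at every point exactly up to $2/(1+2\|S\|)$, whose smallest possible value is $2/(1+\cot(\pi/N))$;
\item[(iii)] for Gaussian matrices, the speed at a point independent of $A$ is given by (\ref{peq}) and increases with the stepsize. Monotonicity at all points has the sharp threshold $N/m=\gamma_c\approx1.667$.
\end{enumerate}

Compared with \cite{ZPLX,GAITA}, where the stepsize enters the theory through a sufficient condition for convergence, these results quantify its effect on the path, the output and the running time. They are asymptotic: we give no explicit range of $\lambda$, and the limit $N\to\infty$ is taken after $\lambda\to0$. For Gaussian matrices we compare speeds at a common point. The dependence of the total time $t^*$ on $\mu$ in that setting remains open.

\begin{thebibliography}{99}
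\bibitem{BLR} K. Bredies, D. A. Lorenz and S. Reiterer, ``Minimization of non-smooth, non-convex functionals by iterative thresholding,'' \emph{J. Optim. Theory Appl.}, vol. 165, 2015.
\bibitem{IJT} J. Zeng, S. Lin and Z. Xu, ``Sparse regularization: convergence of iterative jumping thresholding algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
\bibitem{MS} G. Marjanovic and V. Solo, ``$l_q$ sparsity penalized linear regression with cyclic descent,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{ZPLX} J. Zeng, Z. Peng, S. Lin and Z. Xu, ``A cyclic coordinate descent algorithm for $l_q$ regularization,'' arXiv:1408.0578, 2014.
\bibitem{GAITA} J. Zeng, Z. Peng and S. Lin, ``A Gauss-Seidel iterative thresholding algorithm for $l_q$ regularized least squares regression,'' arXiv:1507.03173, 2015.
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137, 2013.
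\bibitem{XY} Y. Xu and W. Yin, ``A globally convergent algorithm for nonconvex optimization based on block coordinate update,'' \emph{J. Sci. Comput.}, vol. 72, 2017.
\bibitem{HLMY} Y. Hu, C. Li, K. Meng and X. Yang, ``Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems,'' arXiv:1708.07010, 2017.
\bibitem{BLY} J. M. M. Brito, F. Lara and Y. Yuan, ``A proximal gradient method for nonconvex nonsmooth optimization with applications,'' arXiv:2610.32750, 2026.
\bibitem{Keller} H. B. Keller, ``On the solution of singular and semidefinite linear systems by iteration,'' \emph{J. SIAM Ser. B Numer. Anal.}, vol. 2, 1965.
\bibitem{Oswald} P. Oswald, ``On the convergence rate of SOR: a worst case estimate,'' \emph{Computing}, vol. 52, 1994.
\bibitem{SunYe} R. Sun and Y. Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version,'' \emph{Math. Program.}, vol. 185, 2021.
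\bibitem{Katz} G. S. Katzenberger, ``Solutions of a stochastic differential equation forced onto a manifold by a large drift,'' \emph{Ann. Probab.}, vol. 19, 1991.
\bibitem{LWA} Z. Li, T. Wang and S. Arora, ``What happens after SGD reaches zero loss? A mathematical framework,'' in \emph{Proc. ICLR}, 2022.
\bibitem{Saari} D. G. Saari, ``Improbability of collisions in Newtonian gravitational systems,'' \emph{Trans. Amer. Math. Soc.}, vol. 162, 1971.
\bibitem{Schoenberg} I. J. Schoenberg, ``The finite Fourier series and elementary geometry,'' \emph{Amer. Math. Monthly}, vol. 57, 1950.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. I. North-Holland, 2001.
\bibitem{BV} H. Bercovici and D. Voiculescu, ``L\'evy-Hin\v{c}in type theorems for multiplicative and additive free convolution,'' \emph{Pacific J. Math.}, vol. 153, 1992.
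\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{FSW} Z. Fan, Y. Sun and Z. Wang, ``Principal components in linear mixed models with general bulk,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{Male} C. Male, ``The norm of polynomials in large random and deterministic matrices,'' \emph{Probab. Theory Related Fields}, vol. 154, 2012.
\end{thebibliography}

\end{document}
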